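\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\E}{\mathbb{E}}

\title{\LARGE \bf Order-Optimal Efficiency Guarantees for Periodic Double Auctions with Private Demands and a Public Supply Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a periodic double auction (PDA) in which $M$ units are offered at cost along a public supply curve, and unsold units carry over through $H$ uniform price rounds. Buyers have diminishing marginal values, may place several bids per round, and bid below their values on an integer price grid. Their private information may be arbitrarily correlated. We determine, up to constant factors, the fraction of the optimal gains from trade that every equilibrium attains. Under the usual rules this fraction is $\Theta(1/\ln M)$ for every finite $H$, so adding rounds does not improve its order. We then give a schedule of rising price floors that is computed from the supply curve alone. If each buyer has a private requirement and a private balancing price, every Bayes--Nash equilibrium under this schedule attains at least a $1/(24+3\ln M/H)$ fraction of the optimum. Thus $\ln M$ rounds give a constant fraction for every supply curve and any number of buyers. No schedule that is fixed in advance from the supply curve has a better order. The bounds extend to all diminishing values if leftover units are also offered at the floor after each round.
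\end{abstract}

\section{Introduction}\label{sec:intro}
A double auction collects bids and asks for a commodity and clears them at one price. A periodic double auction (PDA) repeats this step for the same delivery, and the supply left over from one round is offered again in the next. Wholesale energy trading is the standard example. In the Power Trading Agent Competition \cite{ketter}, a broker has $24$ rounds in which to cover the consumption of her customers, and she pays a balancing charge on any shortfall. A large buyer in a single auction holds back demand, because each additional unit raises the price of all her other units. A PDA lets her come back for those units later, so one expects repetition to make the market efficient. This paper asks when that is true.

Work on PDAs has concentrated on bidding strategies. Single rounds with the average clearing price rule (ACPR) were analysed in \cite{ghosh,chandlekar}. Manvi and Subramanian \cite{manvi23} modelled the whole sequence as a Markov game with a known supply curve and proposed a Markov perfect Nash equilibrium (MPNE) for complete information. They named multiple bids, inadequate supply and incomplete information as the next cases, and their approach was later applied to prosumers \cite{manvi24}. For a fixed stock of costless units, constant efficiency guarantees are known for uniform price auctions \cite{markakis,keijzer} and for some sequential auctions \cite{devanur,ahunbay}. These do not carry over to a supply curve, since a constant fraction of the optimal value can be worth almost nothing once costs are subtracted. Guarantees with costs have been obtained for convex marginal cost \cite{johari}, for posted prices with a loss that depends on the cost function \cite{blum}, and for trading schedules fixed in advance under linear price impact \cite{hossain}. The constant approximations to gains from trade in \cite{deng,bergemann} allow strategic sellers, but concern other mechanisms and independent types. We know of no earlier guarantee for all equilibria of a PDA with an arbitrary supply curve.

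Table~\ref{tab:results} summarizes our results, which cover the three cases named in \cite{manvi23} together. We do not compute the equilibria of the incomplete information game. We bound all of them. With any finite deadline, two buyers can postpone trade until the last rounds and lose all but an $O(1/\ln M)$ fraction of the gains. Rising price floors prevent this, because they give each buyer a deadline of her own at which extra units do not raise her price. The main step of the analysis is a covering inequality (Lemma~\ref{lem:cover}). It shows that, once enough volume is traded, the whole loss from misallocation is bounded by what the buyers could gain from one purchase each.

\begin{table}[h]
\centering
\caption{Worst ratio of optimal to equilibrium gains from trade, for correlated types. The two middle lower bounds hold for all fixed floor schedules.}
\label{tab:results}
\renewcommand{\arraystretch}{1.5}
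\begin{tabular}{|l|c|c|}
\hline
Setting & Upper bound & Lower bound\\ \hline
No floors, finite $H$ & $24+3\ln M$ & $\Omega(\ln M)$\\ \hline
Floors, flat buyers & $24+3\frac{\ln M}{H}$ & $\Omega(1+\frac{\ln M}{H})$\\ \hline
Floors and top-ups & $27+3\frac{\ln M}{H}$ & $\Omega(1+\frac{\ln M}{H})$\\ \hline
No floors, no deadline & $24$ & $1$\\ \hline
\end{tabular}
\end{table}

The results rest on the following assumptions. First, as in \cite{manvi23}, the sellers are not strategic and their composite supply curve is public. We treat the asks as costs, and the curve may have any nondecreasing shape. Second, units are indivisible, and asks, values and bids are integers. Third, each buyer knows her own marginal values, which are nonincreasing. She is called \emph{flat} if she has a fixed requirement and a single balancing price. Fourth, a buyer may place any number of bids, each strictly below the value of the unit concerned. In \cite{manvi23} bids are likewise capped below the balancing price, and a restriction of this kind is needed even in one uniform price auction \cite{keijzer}. Finally, rounds clear by ACPR with random tie breaking, and there is no discounting or resale.

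\section{Market Clearing Mechanism}\label{sec:clearing}
Write $[K]=\{1,\dots,K\}$ and $a^+=\max\{a,0\}$. Price levels $t$ and $\tau$ are always nonnegative integers. The supply consists of $M\ge2$ units with asks $0\le p_1\le\dots\le p_M$. Buyer $b\in[N]$ has marginal values $v^b_1\ge\dots\ge v^b_M\ge0$, where $v^b_j$ is the balancing cost that her $j$-th unit saves. A flat buyer with requirement $Q^b$ and balancing price $\Psi^b$ has $v^b_j=\Psi^b$ for $j\le Q^b$, and $v^b_j=0$ afterwards. Supply and demand at level $t$ are
\[
S(t)=|\{k:p_k\le t\}|,\qquad D^b(t)=|\{j:v^b_j>t\}|,
\]
and $D(t)=\sum_b D^b(t)$.

Before trading starts, the operator announces an integer floor $r_h\ge0$ for each round $h\in[H]$. The usual PDA has \emph{no floors}, that is, $r_h=0$ for all $h$. In each round, a buyer who holds $x$ units submits a nonincreasing, possibly empty, list of nonnegative unit bids. Its $j$-th entry must be less than $v^b_{x+j}$. A pair $(p,q)$ stands for $q$ unit bids at price $p$.

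Suppose that $X$ units have been sold before round $h$. The $j$-th \emph{effective ask} is $e_j=\max\{p_{X+j},r_h\}$. The bids of all buyers are sorted as $\beta_1\ge\beta_2\ge\cdots$. Ties follow a uniformly random ordering of the buyers, drawn afresh after the bids are placed. Let $l$ be the largest index with $\beta_l\ge e_l$; if there is none, nothing is traded. For $j\le l$, the $j$-th bid receives unit $X+j$ at the ACPR price
\[
\lambda^h=(\beta_l+e_l)/2 .
\]

We also consider an optional \emph{top-up} after each auction. The buyers are called in a fixed order and shown the remaining supply. Each may buy the next units with ask at most $r_h$, at price $r_h$, as long as her marginal values exceed $r_h$. Top-ups are present only where we say so.

The \emph{value} of a sold unit is the marginal value that it gives to its owner. Under all these rules, units are sold in the order of their indices, and every sold unit satisfies
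\begin{equation}\label{eq:order}
\text{ask}\ \le\ \text{price paid}\ <\ \text{value}.
\end{equation}

\section{The Bayesian Game Framework}\label{sec:game}
Each buyer privately observes a type from a finite set. The type fixes her marginal values and may contain signals about the other buyers. Types are drawn from an arbitrary common prior, which the operator does not know. After each round, a buyer sees her purchases, her payment and the remaining supply. Anything else, including all the bids, may also be disclosed. A policy $\pi^b$ maps her type and everything she has seen or done to a distribution over permitted actions.

Let $x^b$ be the final holding of buyer $b$. From now on $X=\sum_b x^b$ denotes the final volume. Her utility $u^b$ is $\sum_{j\le x^b}v^b_j$ minus her payments. Maximizing it is the same as minimizing the sum of her procurement and balancing costs.

\begin{definition}
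A joint policy $\pi_*$ is a Bayes--Nash equilibrium (BNE) if, for every buyer $b$ and every policy $\pi^b$,
\[
\E_{\pi^b_*,\pi^{-b}_*}[u^b]\ \ge\ \E_{\pi^b,\pi^{-b}_*}[u^b].
\]
Under complete information, an MPNE is a subgame perfect equilibrium whose actions depend only on the stage of the game and the current holdings.
\end{definition}

For finite $H$ the game is finite, so a BNE exists. We also allow $H=\infty$, in which case our bound applies to any BNE but we make no existence claim.

The \emph{gains from trade} $W$ are the total value of the sold units minus their total ask. Let $W^*$ be the largest gains that any allocation achieves for the realized types. It is convenient to count both quantities by price level. Let $w(t)$ be the number of sold units with ask at most $t$ and value above $t$. The optimum matches the highest values to the lowest asks, so
\[
W=\sum_t w(t),\qquad W^*=\sum_t\min\{S(t),D(t)\}.
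\]
The \emph{loss at level} $t$ is $\ell(t)=\min\{S(t),D(t)\}-w(t)\ge0$. By \eqref{eq:order}, every play of the game satisfies
\begin{equation}\label{eq:utility}
u^b\ge0\ \text{ for all } b,\qquad \sum\nolimits_b u^b\le W .
\end{equation}

\section{A Floor Schedule for the Multiple Bid Case}\label{sec:floors}
Put $\rho=M^{1/H}$. The \emph{geometric floors} are
\begin{equation}\label{eq:floors}
r_h=p_{\lceil\rho^{h-1}\rceil},\qquad h\in[H].
\end{equation}
They are nondecreasing and satisfy $S(r_h)\ge\rho^{h-1}$. The first floor is $p_1$, so it has no effect on the first auction.

The purpose of the floors is to keep the traded volume from being too small. The benchmark is the quantity
\[
y^b=\max_t\min\{S(t),D^b(t)\}=|\{k:p_k<v^b_k\}|,
\]
which is what buyer $b$ would receive in the optimum if she were alone.

\begin{lemma}\label{lem:volume}
In every BNE, the following hold almost surely for every buyer $b$.
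\begin{enumerate}
\item[(a)] With geometric floors and flat buyers, either $x^b=Q^b$ or $S(\Psi^b-1)\le\rho X$. In particular, $y^b\le\rho X$.
\item[(b)] With geometric floors and top-ups, $y^b\le2\rho X$.
\item[(c)] With no floors and $H=\infty$, $y^b\le X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\Psi^b\le p_1$, no ask is below $\Psi^b$ and the claim is trivial. Otherwise, let $h$ be the last round with $r_h<\Psi^b$. The buyer cannot trade after this round. Consider the following change to her bids in round $h$. She keeps her bids of at least $r_h$, and bids $r_h$ for all the rest of her outstanding requirement.

Fix the history, the original bids and the tie breaking order. Let $n$ be the number of unsold units with ask at most $r_h$, and let $c$ be the total number of original bids that are at least $r_h$.

Suppose $c\ge n$. The first $c$ sorted bid prices do not change. The next is at most $r_h$, while $e_{c+1}>r_h$ if that unit exists. So the volume and the price do not change. The bids that she kept retain their ranks, so she receives at least as many units as before.

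Suppose $c<n$. Then all $c$ original bids were cleared. If this met her requirement, the change adds no bid. Otherwise it raises the volume to between $c+1$ and $n$, and sets the price to $r_h$. Her rivals receive no more than before. She therefore gets more units at a price that is no higher.

The change never hurts her, and it strictly helps whenever $c<n$ and she would end with $x^b<Q^b$. Hence, almost surely, $x^b=Q^b$ or $c\ge n$. In the second case $X\ge S(r_h)\ge\rho^{h-1}$. Moreover $S(\Psi^b-1)\le\rho^h$, because either $h=H$ or $p_{\lceil\rho^h\rceil}=r_{h+1}\ge\Psi^b$. The last assertion follows from $y^b=\min\{Q^b,S(\Psi^b-1)\}$.

(b) Set $D^b(r_{H+1})=0$. Suppose that, when she is called in round $h$, the buyer holds $x$ units and $n$ units are on offer. Call the round \emph{decisive} if $x+n\ge D^b(r_{h+1})$. Round $H$ is always decisive.

In a decisive round she can raise her holding to $\bar x=\max\{x,\min\{x+n,D^b(r_h)\}\}$ at price $r_h$. No later price is below $r_h$. No later purchase takes her beyond $D^b(r_{h+1})\le\bar x$. So buying up to $\bar x$ at once is optimal whatever the others do, and it is strictly better than ending with fewer units. Almost surely, she ends with $\bar x$ units. Either $\bar x\ge D^b(r_h)$ or $\bar x=x+n$, and therefore
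\begin{equation}\label{eq:decisive}
X\ge\min\{S(r_h),D^b(r_h)\}
\end{equation}
for every decisive round $h$.

Assume $y=y^b\ge1$, and let $i$ be the last round with $\rho^{i-1}\le y$. Then $S(r_i)\ge\rho^{i-1}\ge y/\rho$. Also $D^b(r_i)\ge y$, because $r_i\le p_y<v^b_y$. Let $h\ge i$ be the first decisive round from $i$ on. If $h=i$, then \eqref{eq:decisive} gives $X\ge y/\rho$. Otherwise round $h-1$ is not decisive, so
\[
D^b(r_h)>S(r_{h-1})-X\ge y/\rho-X .
\]
Since $S(r_h)\ge y/\rho$, \eqref{eq:decisive} gives $X\ge y/\rho-X$.

(c) Let $E_h$ be the event that nothing is traded from round $h$ on. There are only $M$ units, so $\Pr(E_h)\to1$. Let the buyer follow her policy before round $h$. In round $h$, let her bid the lowest remaining ask for one unit if this is permitted, and then stop bidding.

On $E_h$ she loses nothing, and no rival bid reaches that ask. If also $y^b>X$, then $v^b_{x^b+1}\ge v^b_{X+1}>p_{X+1}$, so she gains at least $1$. Outside $E_h$ she loses at most a constant $C$, as there are finitely many types. Thus $\Pr(E_h,\,y^b>X)\le C(1-\Pr(E_h))$. Now let $h\to\infty$.
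\end{proof}

When all buyers face the same balancing price, as in \cite{manvi23}, volume is all that matters.

\begin{corollary}\label{cor:common}
Suppose the buyers are flat, with private requirements and a common balancing price $\Psi$. With geometric floors, every BNE has $W\ge M^{-1/H}\,W^*$ almost surely.
\end{corollary}

\begin{proof}
The optimal volume is $X^*=\min\{\sum_bQ^b,S(\Psi-1)\}$. Lemma~\ref{lem:volume}(a) gives $X\ge X^*/\rho$. Now $W$ and $W^*$ are the sums of the first $X$ and the first $X^*$ terms of the nonincreasing sequence $\Psi-p_k$, and these terms are positive.
\end{proof}

When values differ, volume alone is not enough. Every unit could go to a buyer who values it barely above its ask. The next section shows that this cannot happen on a large scale in equilibrium.

\section{Equilibrium Analysis}\label{sec:analysis}
Rivals may react to a deviation in any way, so we use only deviations in which a buyer bids in the first round and then leaves. If she were alone and bought once at price $t$, she could gain
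\[
G^b(t)=\sum\nolimits_{j\le S(t)}(v^b_j-t)^+ .
\]
Let $m^b(\tau)=\max_{t\ge\tau}G^b(t)$. The first lemma says that one purchase accounts for a whole range of quantities, at a cost that is logarithmic in the width of the range.

\begin{lemma}\label{lem:window}
For all integers $1\le a\le A$ and every $\tau$,
\[
\sum_{t\ge\tau:\ S(t)\ge a}\!\!\min\{D^b(t),S(t),A\}\le\Big(1+\ln\frac Aa\Big)m^b(\tau).
\]
\end{lemma}

\begin{proof}
We may assume $a\le M$. Put $t_j=\max\{\tau,p_a,p_j\}$ and $\delta_j=(v^b_j-t_j)^+$. The summand on the left is at least $j$ for exactly $\delta_j$ levels, for each $j\le\min\{A,M\}$. So the left side equals $\sum_{j\le\min\{A,M\}}\delta_j$.

For $j\le a$ we have $t_j=t_a$ and $S(t_a)\ge a$. Hence $\sum_{j\le a}\delta_j\le G^b(t_a)\le m^b(\tau)$. For $j>a$ we have $S(t_j)\ge j$, and hence $j\delta_j\le G^b(t_j)\le m^b(\tau)$. Finally, $\sum_{j=a+1}^A1/j\le\ln(A/a)$.
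\end{proof}

Charging every buyer for every level would cost a factor $1+\ln M$. The next lemma divides the levels among the buyers so that each is charged for only two narrow ranges of quantity. It holds for any play, whether or not it is an equilibrium.

\begin{lemma}\label{lem:cover}
Let $\sigma\ge1$ and $K=2+\ln(2\sigma)$. If a play satisfies $y^b\le\sigma(X+1)$ for all $b$, then for every $\tau$,
\[
\sum_{t\ge\tau}\ell(t)\le\sum_b\min\Big\{K\,m^b(\tau),\ \sum_{t\ge\tau}D^b(t)\Big\}.
\]
\end{lemma}

\begin{proof}
At each level we give buyer $b$ a charge of at most $D^b(t)$, such that the charges add up to at least $\ell(t)$. It then suffices to show that her charges at levels $t\ge\tau$ total at most $K\,m^b(\tau)$.

\emph{Levels with $S(t)>X$.} Charge each buyer $\min\{D^b(t),S(t)\}$. These charges add up to at least $\min\{S(t),D(t)\}\ge\ell(t)$. Each is at most $y^b$. By Lemma~\ref{lem:window} with $a=X+1$ and $A=\lfloor\sigma(X+1)\rfloor$, buyer $b$ is charged at most $(1+\ln\sigma)m^b(\tau)$ in total.

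\emph{Levels with $S(t)\le X$.} Let $\mu^b$ be the value of the last unit that $b$ bought, with $\mu^b=\infty$ if $x^b=0$. Number the buyers so that $\mu^1\le\dots\le\mu^N$, and put $Y^b=\sum_{c<b}x^c$.

Fix such a level $t$ with $\ell(t)>0$. Let $i$ be the number of buyers with $\mu^b\le t$, and let $Z=\sum_{b\le i}x^b$. Units are sold in increasing order of ask, so by \eqref{eq:order} every unit of a buyer $b\le i$ has ask below $\mu^b\le t$. This gives $Z\le S(t)$. All units with ask at most $t$ are sold. Those not counted in $w(t)$ have value at most $t$, so they belong to buyers $b\le i$. Hence
\begin{equation}\label{eq:Z}
\ell(t)\le S(t)-w(t)\le Z\le S(t).
\end{equation}
A buyer $b\le i$ has bought all $D^b(t)$ units that she values above $t$, and each is counted in $w(t)$. Hence
\begin{equation}\label{eq:rest}
\ell(t)\le D(t)-w(t)\le\sum\nolimits_{b>i}D^b(t).
\end{equation}

We charge the buyers who come next in the order, namely
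\[
I=\{b>i:\ Y^b\le2Z\}.
\]
We claim that $\sum_{b\in I}D^b(t)\ge\ell(t)$. If $I$ contains every $b>i$, this is \eqref{eq:rest}. Otherwise, let $c>i$ be the first buyer outside $I$. Since $D^b(t)\ge x^b$ for $b>i$,
\[
\sum_{b\in I}D^b(t)\ge\sum_{b\in I}x^b=Y^c-Z>Z\ge\ell(t).
\]

Charge each $b\in I$ the amount $\min\{D^b(t),\ell(t)\}$. By the claim, these charges add up to at least $\ell(t)$. For $b\in I$, \eqref{eq:Z} gives
\[
1\le\ell(t)\le Z\le Y^b\le2Z\le2S(t).
\]
So $b$ is charged only at levels with $S(t)\ge\lceil Y^b/2\rceil\ge1$, and the charge is at most $\min\{D^b(t),S(t),Y^b\}$. The number $Y^b$ does not depend on $t$. By Lemma~\ref{lem:window}, these charges total at most $(1+\ln2)m^b(\tau)$. Adding the two bounds gives $K\,m^b(\tau)$.
\end{proof}

Next we describe the two deviations. Let $z^b$ be the lowest level $t$ with $D^b(t)\le S(t)$.
\begin{itemize}
\item In the \emph{limit bid at $t$}, buyer $b$ bids $t$ for $\min\{S(t),D^b(t)\}$ units.
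\item In the \emph{priority bid}, she bids $v^b_j-1$ for each $j\le\lceil D^b(z^b)/2\rceil$.
\end{itemize}
Both are placed in the first auction, and she buys nothing afterwards. Let $B^{-b}(t)$ be the number of first round bids of her rivals that are at least $t$.

\begin{lemma}\label{lem:dev}
Suppose $r_1\le p_1$. For any tie breaking order:
\begin{enumerate}
\item[(a)] If $S(t)\ge1$, the limit bid at $t$ earns at least $(1-B^{-b}(t)/S(t))^+\,G^b(t)$.
\item[(b)] If $\tau\ge z^b$ and $B^{-b}(\tau)\le S(\tau)/2$, the priority bid earns at least $\frac14\sum_{t\ge\tau}D^b(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $c$ first round bids are at least $t$, then the highest $\min\{c,S(t)\}$ of them are cleared.

(a) Let $q=\min\{S(t),D^b(t)\}$. She receives at least $\min\{q,(S(t)-B^{-b}(t))^+\}$ units. As $q\le S(t)$, this is at least $q\,(1-B^{-b}(t)/S(t))^+$. She pays at most $t$ per unit. The claim follows because the $q$ positive terms of $G^b(t)$ are nonincreasing.

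(b) Let $q=\lceil D^b(z^b)/2\rceil$. Then $D^b(\tau)/2\le q\le\lceil S(\tau)/2\rceil$. Her rivals have at most $\lfloor S(\tau)/2\rfloor$ bids of at least $\tau$, so there are at most $S(\tau)$ such bids in all. They are all cleared, and no unit with ask above $\tau$ is sold. For each $j\le q$ with $v^b_j>\tau$, she therefore obtains her $j$-th unit at a price of at most $(v^b_j+\tau)/2$. Her utility is at least
\[
\frac12\sum_{j\le q}(v^b_j-\tau)^+\ge\frac14\sum_j(v^b_j-\tau)^+=\frac14\sum_{t\ge\tau}D^b(t).
\]
\end{proof}

We now combine the lemmas. Summing the utilities of unilateral deviations is the standard smoothness method \cite{syrgkanis}. The idea of handling correlated types by deviations that depend only on the buyer's own type is from \cite{lucier}.

\begin{theorem}\label{thm:upper}
Consider any supply curve, any number of buyers and any prior, in one of the following settings:
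\begin{enumerate}
\item[(a)] geometric floors and flat buyers, with $\sigma=M^{1/H}$;
\item[(b)] geometric floors and top-ups, with $\sigma=2M^{1/H}$;
\item[(c)] no floors and $H=\infty$, with $\sigma=1$;
\item[(d)] no floors and finite $H$, with $\sigma=M$.
\end{enumerate}
Let $K=2+\ln(2\sigma)$. Every BNE satisfies
\[
\E W^*\le(15+3K)\E W\le(24+3\ln\sigma)\E W .
\]
If the types are independent, every BNE satisfies
\[
\E W^*\le(2+2K)\E W\le(8+2\ln\sigma)\E W .
\]
\end{theorem}

\begin{proof}
The hypothesis of Lemma~\ref{lem:cover} holds almost surely. This follows from Lemma~\ref{lem:volume} in settings (a)--(c), and from $y^b\le M$ in setting (d). In all four settings $r_1\le p_1$.

Let $B(t)\ge B^{-b}(t)$ be the number of all first round equilibrium bids that are at least $t$. The highest $\min\{B(t),S(t)\}$ of them buy units with ask at most $t$ and value above $t$. Thus
\begin{equation}\label{eq:first}
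w(t)\ge\min\{B(t),S(t)\}.
\end{equation}

\emph{Independent types.} For $t\ge p_1$, let $f(t)=\E\min\{1,B(t)/S(t)\}$. This function is nonincreasing and eventually zero. Let $\tau\ge p_1$ be the first level with $f(\tau)\le1/2$. By \eqref{eq:first}, $S(t)\le2\E w(t)$ for all $t<\tau$.

Let buyer $b$ place the limit bid at a level $t\ge\tau$ that maximizes $G^b(t)$. Her rivals' first round bids are independent of her type. By Lemma~\ref{lem:dev}(a), her expected utility given her type is at least $(1-f(t))G^b(t)\ge m^b(\tau)/2$. Hence $\E m^b(\tau)\le2\E u^b$. Lemma~\ref{lem:cover} and \eqref{eq:utility} now give
\begin{align*}
\E W^*&\le\sum_{t<\tau}S(t)+\E\sum_{t\ge\tau}\big(w(t)+\ell(t)\big)\\
&\le2\E W+2K\E W .
\end{align*}

\emph{Arbitrary priors.} Let $\Phi(t)=\sum_{s<t}S(s)$. This function is nondecreasing and unbounded, and $\Phi(0)=0$. For $s<z^b$ we have $S(s)<D^b(s)$, so $\Phi(z^b)\le W^*$. Define
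\[
\tau^b=\max\{t:\ \Phi(t)\le\Phi(z^b)/3\},
\]
and let $t^b\ge\tau^b$ attain $m^b(\tau^b)$. Let $u^b_L$ be her utility from the limit bid at $t^b$, and $u^b_P$ her utility from the priority bid. Both deviations depend only on her type and the supply curve. So $\E u^b_L\le\E u^b$ and $\E u^b_P\le\E u^b$.

Fix a realization of the types and the equilibrium play. Let $t_0$ be the first level with $B(t_0)\le S(t_0)/2$. The same inequality holds at all higher levels. By \eqref{eq:first},
\begin{equation}\label{eq:low}
\Phi(t_0)\le2\sum\nolimits_{t<t_0}w(t).
\end{equation}
Let $\tau$ be the largest level with
\begin{equation}\label{eq:tau}
\Phi(\tau)\le W^*/3+3\Phi(t_0).
\end{equation}
Then $\tau\ge t_0$, and $\tau\ge\tau^b$ for every $b$. There are two kinds of buyers.

If $z^b\le\tau$, then Lemma~\ref{lem:dev}(b) gives $\sum_{t\ge\tau}D^b(t)\le4u^b_P$.

If $z^b>\tau$, then $\Phi(z^b)>3\Phi(t_0)$ by the choice of $\tau$. Hence $t^b\ge\tau^b\ge t_0$. Lemma~\ref{lem:dev}(a) gives
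\[
m^b(\tau)\le m^b(\tau^b)=G^b(t^b)\le2u^b_L ,
\]
and this is trivially true if $S(t^b)=0$.

Utilities are nonnegative, so Lemma~\ref{lem:cover}, \eqref{eq:low} and \eqref{eq:tau} yield
\begin{align*}
W^*&\le\Phi(\tau)+\sum_{t\ge\tau}w(t)+\sum_{t\ge\tau}\ell(t)\\
&\le\frac{W^*}3+6W+\sum_b\big(4u^b_P+2Ku^b_L\big).
\end{align*}
Here we used that the ranges $t<t_0$ and $t\ge\tau$ are disjoint. Taking expectations and applying \eqref{eq:utility} gives $\frac23\E W^*\le(10+2K)\E W$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}
We now show that the order of the guarantee is limited by the number of distinct floors, however many rounds there are. The example has complete information and uses the solution concept of \cite{manvi23}. Two buyers delay their purchases, share a small volume, and start a price war if either departs from this plan. Such threats are familiar from finitely repeated games \cite{benoit} and repeated uniform price auctions \cite{dechenaux}. The supply that they leave unsold follows the usual equal revenue pattern.

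\begin{theorem}\label{thm:lower}
Let $J\ge0$, $R\ge101$ and $M\ge2R^{J+1}$ be integers. There is a supply curve with $M$ units that has the following property. For every finite $H$ and every floor schedule with at most $J$ distinct positive values, with or without top-ups, there are two identical flat buyers and an MPNE in deterministic policies such that $W^*>0$ and
\[
W\le\frac{24}{\ln R}\,W^* .
\]
\end{theorem}

\begin{proof}
\emph{The supply curve.} Put $n_i=2R^i$ and $\alpha_0=0$. For $i=0,\dots,J$, define
\[
g_i=M+\alpha_i,\quad\Psi_i=\alpha_i+400g_i,\quad\alpha_{i+1}=\Psi_i-1 .
\]
Let $p_1=p_2=0$, and for $n_i<k\le n_{i+1}$ let
\[
\Psi_i-p_k=\begin{cases}
40g_i,&k\le10n_i,\\
2g_i,&10n_i<k\le100n_i,\\
\lfloor40n_ig_i/k\rfloor,&100n_i<k<n_{i+1},\\
1,&k=n_{i+1}.
\end{cases}
\]
Any remaining units have ask $\Psi_J$. The asks are nondecreasing, $p_{n_i}=\alpha_i$, and $S(\alpha_i)=n_i$.

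One of the $J+1$ disjoint intervals $(\alpha_i,\alpha_{i+1}]$ contains no floor. Fix this $i$ and drop the subscript. Both buyers have balancing price $\Psi$ and requirement $M$, so each can always bid for all the remaining supply. Call a round \emph{open} if its floor is at most $\alpha$. Every other round has a floor of at least $\Psi$ and permits no trade.

Suppose the last unit sold in an open round is $k$. If $k\le n$, a buyer gains at most $n\Psi\le401ng$ in that round. If $k>n$, there is no top-up sale and she gains at most $k(\Psi-p_k)$. Her gain in the round is therefore at most
\begin{equation}\label{eq:grab}
\begin{cases}
401ng&\text{for every }k,\\
200ng&\text{if }k>10n,\\
40ng&\text{if }k>100n.
\end{cases}
\end{equation}

\emph{The policies.} Call the last open round C, the open round before it B, and the one before that A, as far as these exist. Earlier open rounds are \emph{idle}. The intended path is as follows.
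\begin{itemize}
\item In idle rounds nobody bids or buys.
\item In round A, each buyer bids $(\alpha,n/2)$.
\item In round B, let $2q$ of the first $10n$ units be unsold, so that $q\in\{9n/2,5n\}$. Each buyer bids $(\Psi-1,q-1)$ and $(\Psi-40g,1)$.
\item In round C, let $2q$ of the first $100n$ units be unsold, so that $q\in\{45n,50n\}$. With $a=p_{100n+1}$, each buyer bids $(a,q)$ and $(a-1,q)$.
\end{itemize}
In each of these three rounds the buyers share the traded units equally. Each gains $200ng$ in round A and $40gq\ge180ng$ in round B. In round C each gains $q\gamma\ge45ng$, where $\gamma=\Psi-(a+p_{100n})/2\ge g$.

If the holdings at the start of an open round differ from those on the path, each buyer bids $\Psi-1$ for her whole outstanding requirement. In rounds that are not open, nobody bids. Top-up decisions, if any, are found by backward induction from these continuation policies, with ties resolved towards the smallest purchase. The game is finite, so it is enough to check deviations in a single round.

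\emph{Off the path.} If any unit with ask below $\Psi$ remains, the rival's bid clears all such units. The last has ask $\Psi-1$, so the price is $\Psi-1$ whatever the buyer does, and no later trade is possible. Her prescribed bid maximizes her quantity and is thus optimal. Her total gain off the path is at most $M\le g$.

\emph{Round C.} Since $a-1\ge p_{100n}$, the rival's bids ensure that at least $2q$ units clear. If more clear, the deviator gains at most $40ng$ by \eqref{eq:grab}. If exactly $2q$ clear, she has at most $q$ bids of at least $a$. With exactly $q$ such bids, her outcome is unchanged. With fewer, the price falls by $1/2$. She then receives at most $q$ units if ties favour her, and at most $q-1$ otherwise. Her expected gain is at most $(q-\frac12)(\gamma+\frac12)$. This is less than $q\gamma$, because $q\le M\le\gamma$.

\emph{Round B.} Following the path is worth at least $40gq+45ng\ge225ng$. A deviation that clears a unit beyond $10n$ is worth at most $200ng+g$. Under any other deviation, all bids at $\Psi-1$ clear, so the deviator receives at most $q+1$ units. The rival's bids ensure that at least $q>n$ units clear, so the price is at least $\Psi-40g$. If the holdings stay on the path, she gains nothing by deviating. If they leave it, she obtains at most $40g(q+1)+g<40gq+45ng$.

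\emph{Round A and idle rounds.} Following the path is worth at least $(200+180+45)ng=425ng$. Leaving it is worth at most $401ng+g$. In particular, the buyers decline top-ups in idle rounds on the path. A deviation that stays on the path buys nothing in an idle round. In round A it buys $n/2$ units, and unit $n$ is sold. If that unit is sold in the auction, the price is at least $\alpha$. If it is sold in a top-up, the floor is $\alpha$. Either way the deviator pays at least $\alpha$ per unit. This proves that the policies form an MPNE.

\emph{Gains from trade.} At most $100n$ units are sold, so $W\le(401+360+180)ng=941ng$. The optimum trades $Rn$ units, and
\begin{align*}
W^*&\ge940ng+\sum_{k=100n+1}^{Rn-1}\Big(\frac{40ng}k-1\Big)\\
&\ge940ng+40ng\ln\frac R{101}-g\ \ge\ 40ng\ln R .
\end{align*}
Since $941/40<24$, the theorem follows.
\end{proof}

For a supply curve and a floor schedule, the \emph{price of anarchy} is the supremum of $\E W^*/\E W$ over the number of buyers, the priors with $\E W^*>0$, and the BNE.

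\begin{corollary}\label{cor:tight}
Let $H$ be finite, and take the worst case over supply curves with $M$ units. Without floors, the price of anarchy is $\Theta(\ln M)$, uniformly in $H$. If the operator fixes the best floor schedule for each curve, it is
\[
\Theta\Big(1+\frac{\ln M}H\Big),
\]
both for flat buyers without top-ups and for general buyers with top-ups. The geometric floors attain this order.
\end{corollary}

\begin{proof}
The upper bounds are in Theorem~\ref{thm:upper}. For the lower bounds, take $J=0$ and $J=H$ respectively, and let $R=\lfloor(M/2)^{1/(J+1)}\rfloor\ge M^{1/(J+1)}/4$. The price of anarchy is at least $\max\{1,(\ln R)/24\}$. This follows from Theorem~\ref{thm:lower} if $R\ge101$, and is trivial otherwise.
\end{proof}

\section{A Numerical Illustration}
We evaluate the bounds at the size of the market simulated in \cite{manvi23}, with $H=24$ and the supply rounded to $M=1502$ units. Then $\rho\approx1.356$, and the floors \eqref{eq:floors} are the asks of units $1,2,2,3,4,5,7,9,\dots,1108$.

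For flat buyers with a common balancing price, Corollary~\ref{cor:common} guarantees more than $73\%$ of the optimal gains. If their balancing prices differ, then $K<3$ in Theorem~\ref{thm:upper}(a). Every BNE then attains at least $1/8$ of the optimum for independent types, and at least $1/24$ for correlated types. The constants have not been optimized. Theorem~\ref{thm:lower} is an asymptotic statement and gives no information at this size.

\section{Conclusion}
For a PDA with a public supply curve and buyers who bid below their values, we determined the order of the worst equilibrium loss under arbitrary private information. With any finite number of rounds and no floors, the price of anarchy is $\Theta(\ln M)$. Floors placed at geometrically spaced points of the supply curve reduce it to $\Theta(1+\ln M/H)$ for flat buyers, and for all diminishing values when top-ups are added. The operator needs no information about demand to set them.

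Several cases remain open. For finite $H$, our improved bound for buyers who are not flat uses top-ups, and we do not know whether floors alone suffice. Lemma~\ref{lem:volume}(a) needs room for one additional bid, so it does not cover the single bid format. The lower bound uses the price grid and random tie breaking, and does not cover floors that are random or that react to earlier bids. Finally, the analysis treats the asks as costs, and strategic sellers would require further ideas.

\end{document}
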